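\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Coverage by interval width without boundedness assumptions: a sharp threshold for Width-Adaptive Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Width-Adaptive Conformal Inference (WACI) keeps one miscoverage level for each of $n$ bins of interval widths, and shares every update between bins with weights $\lambda^{|i-j|}$. Its known guarantee is asymptotic and assumes that the levels stay bounded. We remove the assumption and show that, on every data sequence, the coverage error in a bin with $T_i$ observations is at most an explicit constant over $T_i$. Our main finding concerns that constant: it can be chosen independently of the grid if and only if $\lambda<1/2$. The best constant grows polynomially in $n$ at $\lambda=1/2$ and exponentially above it. We determine the base of the exponential exactly, as $2\lambda$, for $\lambda\le 1/\sqrt2$, and up to a logarithmic factor for larger $\lambda$. For $\lambda\ge1/2$, no error bound that vanishes with $T_i$ holds uniformly over grids.
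\end{abstract}

\section{Context of the problem}\label{sec:context}

The width of a prediction interval tells its user how difficult a forecast is. That information can be trusted only if narrow and wide intervals both cover at the announced rate. \citet{sebastian2024} designed WACI with this aim, for time series on which exchangeability cannot be assumed.

At time $t$ a base model supplies an interval $\widehat C_t$ for the observation $y_t$. The possible widths are divided into consecutive bins $1,\dots,n$, and $i_t$ denotes the bin of $|\widehat C_t|$. The method holds a vector of levels $\bm\alpha_t\in\mathbb R^n$ and conformalizes $\widehat C_t$ at miscoverage level $\bm\alpha_t[i_t]$. We set $\err_t=1$ if the resulting interval misses $y_t$, and $\err_t=0$ otherwise. For a target $\alpha^*\in(0,1)$ and a horizon $T$, let
\[
T_i=\#\{t\le T: i_t=i\},\qquad \bm c_T[i]=\sum_{t\le T,\ i_t=i}(\alpha^*-\err_t).
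\]
When $T_i\ge1$, the empirical coverage $\Cov_T(i)$ in bin $i$ satisfies
\[
\Cov_T(i)-(1-\alpha^*)=\bm c_T[i]/T_i .
\]
We look for a bound on this error with three properties.
\begin{enumerate}
\item \textbf{No condition on the trajectory.} The user cannot check in advance how the levels will behave.
\item \textbf{A rate set by the bin's own sample size.} The bound should depend on $T_i$ and not on $T$, so that it also protects rare widths.
\item \textbf{Independence from the grid.} Adding bins elsewhere should not weaken the guarantee for bin $i$.
\end{enumerate}
The existing theorem for WACI (Theorem \ref{thm:source} below) does not have the first property and states no rate. This paper makes two contributions, both for the unmodified algorithm with geometric weights.
\begin{enumerate}
\item We prove a bound of order $1/T_i$ with the first two properties for every decay parameter $\lambda\in(0,1)$, and with all three when $\lambda<1/2$ (Theorem \ref{thm:upper}).
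\item We construct data sequences which show that the third property fails for every $\lambda\ge1/2$. They also show that our exponential rate in $n$ is exact for $1/2<\lambda\le1/\sqrt2$ and nearly exact beyond (Theorem \ref{thm:lower}).
\end{enumerate}

Section \ref{sec:prior} reviews earlier work. Section \ref{sec:results} states and proves the results, with one construction left to Appendix \ref{app}. Section \ref{sec:numbers} evaluates the bounds in an example, and Section \ref{sec:conclusions} lists what remains open.

\section{Prior work on online conditional coverage}\label{sec:prior}

\subsection{General overview}

Online coverage within each of $k$ groups was studied by \citet{bastani2022} with calibration techniques. \citet{ramalingam2025} and \citet{angelopoulos2025} showed that gradient updates give error $O(\sqrt T/T_i)$ in group $i$, by bounding the growth of the squared norm of the iterate. Their argument can be carried over to WACI, but it says nothing about bins with $T_i=O(\sqrt T)$. The method of \citet{bharti2026} has error of order $\sqrt{\log(kT)/T_i}$. A normalized gradient method, N-GCACI, attains $O(2^k/T_i)$ (see \citealp[Table 1]{bharti2026}, and the reference given there). \citet{zecchin2024} spread updates through a kernel, as WACI does, and prove a localized guarantee for i.i.d.\ data.

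Since width bins are disjoint, one can obtain the rate $1/T_i$ by treating each bin separately. A bin then learns nothing from its neighbours, and this sharing is the purpose of the weights in WACI. To our knowledge, no earlier work determines how much sharing is compatible with such a guarantee.

\subsection{Adaptive Conformal Inference (ACI)}

ACI uses a single level, with $\alpha_1=\alpha^*$ and $\alpha_{t+1}=\alpha_t+\gamma(\alpha^*-\err_t)$ for a step size $\gamma>0$. A negative level produces the whole line, and a level above one produces the empty set. Throughout the paper,
\[
\kappa=\max\{\alpha^*,1-\alpha^*\}+\gamma .
\]

\begin{theorem}[\citealp{gibbs2021}]\label{thm:aci}
On every data sequence, ACI satisfies $\bigl|T^{-1}\sum_{t\le T}\err_t-\alpha^*\bigr|\le\kappa/(\gamma T)$ for all $T$.
\end{theorem}

\subsection{Width-Adaptive Conformal Inference (WACI)}

Fix $\lambda\in(0,1)$. WACI with geometric weights starts from $\bm\alpha_1=\alpha^*\bm 1$ and updates
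\begin{equation}\label{eq:waci}
\bm\alpha_{t+1}[j]=\bm\alpha_t[j]+\gamma\,\lambda^{|i_t-j|}(\alpha^*-\err_t),\qquad j=1,\dots,n.
\end{equation}
It treats extreme levels as ACI does, so
\begin{equation}\label{eq:boundary}
\bm\alpha_t[i_t]<0\ \Longrightarrow\ \err_t=0,\qquad \bm\alpha_t[i_t]>1\ \Longrightarrow\ \err_t=1.
\end{equation}
We call any sequence $(i_t,\err_t)_t$ obeying \eqref{eq:waci} and \eqref{eq:boundary} a \emph{run}. Every data sequence produces a run, whatever the base model and the calibration scores.

\begin{theorem}[{\citealp[Theorem 4]{sebastian2024}}]\label{thm:source}
Suppose that, for some $\nu$, all coordinates of all the vectors $\bm\alpha_t$ lie in $[-\nu,1+\nu]$. Then $\Cov_T(i)\to1-\alpha^*$ for each bin $i$ that is visited infinitely often.
\end{theorem}

The original conclusion is written as a conditional probability. What its proof establishes is the limit of empirical frequencies above, and coverage has that meaning here too. The authors give an informal justification of the hypothesis and leave it unproved.

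Their proof rests on an identity that we reuse. With $\Lambda=(\lambda^{|i-j|})_{i,j\le n}$, summing \eqref{eq:waci} gives $\bm\alpha_{T+1}-\alpha^*\bm1=\gamma\Lambda\bm c_T$. The matrix $\Lambda$ is positive definite. Its inverse is tridiagonal, with diagonal entries at most $(1+\lambda^2)/(1-\lambda^2)$ and adjacent entries $-\lambda/(1-\lambda^2)$. Therefore
\begin{equation}\label{eq:invert}
\|\bm c_T\|_\infty\le\frac{1+\lambda}{1-\lambda}\cdot\frac{\|\bm\alpha_{T+1}-\alpha^*\bm1\|_\infty}{\gamma}.
\end{equation}

\subsection{Successive projections}\label{sec:projections}

Projections onto finitely many affine hyperplanes have bounded orbits in any order \citep{aharoni1984,meshulam1996}; see \citet{bauschke2026} and \citet{reem2026} for recent extensions. The perceptron boundedness theorem \citep{block1970,amaldi2005} is closely related. Once WACI is recognized as a relaxed projection method (Lemma \ref{lem:reduction}), these results give some $\nu$ for each fixed grid. They do not tell us when $\nu$ is independent of $n$. The elementary route to such independence is diagonal dominance of $\Lambda$, which holds uniformly in $n$ only for $\lambda<1/3$.

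Our Lyapunov function is a maximum, over subspaces, of a constant plus a squared distance to the subspace. We borrow this form from the study of polyhedral hysteresis operators \citep{krejci1999}, where we believe it originates with V.~Lovicar. There the constants depend only on the dimension of the subspace. The new ingredient here is a choice of constants adapted to the gaps between bins, together with the inequality in Lemma \ref{lem:insert}.

For the lower bounds we use the theorem of \citet{halperin1962}. It states that the powers of a finite product of orthogonal projections onto closed subspaces of a Hilbert space converge pointwise to the orthogonal projection onto their intersection.

\section{Our results}\label{sec:results}

\subsection{Coverage on arbitrary data}

Define
\[
\beta=\begin{cases}2\lambda,&\lambda\le1/\sqrt2,\\ (1-\lambda^2)^{-1/2},&\lambda>1/\sqrt2,\end{cases}
\qquad
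U_n=\begin{cases}\min\{n,(1-2\lambda)^{-1}\}^2,&\lambda<1/2,\\ n^2\beta^{\,n-1},&\lambda\ge1/2.\end{cases}
\]

\begin{theorem}\label{thm:upper}
Let $\alpha^*,\lambda\in(0,1)$, $\gamma>0$ and $n\ge1$. On every run, $\|\bm\alpha_t-\alpha^*\bm1\|_\infty\le\kappa U_n$ for all $t$. For every $T$ and every bin with $T_i\ge1$,
\[
\bigl|\Cov_T(i)-(1-\alpha^*)\bigr|\le\frac{1+\lambda}{1-\lambda}\,U_n\,\frac{\kappa}{\gamma T_i}.
\]
In particular, for $\lambda<1/2$ and any number of bins,
\begin{equation}\label{eq:gridfree}
\bigl|\Cov_T(i)-(1-\alpha^*)\bigr|\le\frac{1+\lambda}{(1-\lambda)(1-2\lambda)^2}\cdot\frac{\kappa}{\gamma T_i}.
\end{equation}
\end{theorem}

The hypothesis of Theorem \ref{thm:source} is thus always satisfied. As $\lambda\to0$, the bound \eqref{eq:gridfree} tends to that of Theorem \ref{thm:aci} with $T_i$ in place of $T$. It also holds on an infinite grid, because only finitely many bins are visited by time $T$.

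The proof has three steps. We express WACI through projections, split the resulting vector into one contribution per bin, and control each contribution with a Lyapunov function.

\subsubsection{Reduction to projections}

Write $[m]=\{1,\dots,m\}$. Equip $\mathbb R^n$ with the inner product $\langle b,b'\rangle=b^{\mathsf T}\Lambda^{-1}b'$ and its norm $\|\cdot\|$. Let $v_i$ be the $i$th column of $\Lambda$. Then
\[
\langle b,v_i\rangle=b[i],\qquad\langle v_i,v_j\rangle=\lambda^{|i-j|},\qquad|b[i]|\le\|b\|.
\]
For $S\subseteq[n]$, let $\Pi_S$ be the orthogonal projection onto the span of $\{v_s:s\in S\}$, and put $W_S(b)=\|\Pi_Sb\|^2$. If $s<s'$, the vector $v_{s'}-\lambda^{s'-s}v_s$ is orthogonal to every $v_j$ with $j\le s$ and has squared norm $1-\lambda^{2(s'-s)}$. For nonempty $S$, Gram--Schmidt therefore gives
\begin{equation}\label{eq:W}
W_S(b)=b[\min S]^2+\sum_{s<s'\text{ consecutive in }S}\frac{\bigl(b[s']-\lambda^{s'-s}b[s]\bigr)^2}{1-\lambda^{2(s'-s)}}.
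\end{equation}

The orthogonal projection onto the hyperplane $\{b:b[i]=d\}$ is
\[
P_{i,d}\,b=b+(d-b[i])v_i=Q_ib+d\,v_i,\qquad\text{where }Q_i=P_{i,0}.
\]
Since $Q_i$ is linear,
\begin{equation}\label{eq:super}
P_{j_\ell,d_\ell}\cdots P_{j_1,d_1}0=\sum_{k=1}^{\ell}d_k\,g_k,\qquad g_k=Q_{j_\ell}\cdots Q_{j_{k+1}}v_{j_k}.
\end{equation}
The vectors $g_k$ depend only on the indices $j_1,\dots,j_\ell$. For $m\le n$, let $\mathcal R_m$ be the closure of the set of points \eqref{eq:super} with $\ell\ge0$, all $j_k\le m$ and all $|d_k|\le1$.

\begin{lemma}\label{lem:reduction}
On every run, $\bm\alpha_t-\alpha^*\bm1$ belongs to the convex hull of $\kappa\mathcal R_n$ for all $t$.
\end{lemma}

\begin{proof}
The hull contains $0$, and the affine maps $P_{i,\pm\kappa}$ send it into itself. Let $b=\bm\alpha_t-\alpha^*\bm1$ and $i=i_t$. If $\err_t=0$, then $b[i]\le1-\alpha^*$ by \eqref{eq:boundary}, so $0<\gamma\alpha^*\le\kappa-b[i]$. The next point, $b+\gamma\alpha^*v_i$, then lies on the segment from $b$ to $P_{i,\kappa}b$. If $\err_t=1$, then $b[i]\ge-\alpha^*$, so $0<\gamma(1-\alpha^*)\le\kappa+b[i]$. The next point then lies on the segment from $b$ to $P_{i,-\kappa}b$. The claim follows by induction.
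\end{proof}

\subsubsection{A Lyapunov function for the contribution of one bin}

Fix a bin $o$. We study the points \eqref{eq:super} in which $d_k=0$ whenever $j_k\ne o$. Let $\theta=\max\{1,2(1-\lambda^2)\}$, and for $x\in(0,1)$ set
\[
\tau(x)=\frac{1-x}{\theta},\qquad A(x)=\frac{x}{\tau(x)(1-\tau(x))},\qquad B(x)=\frac{x}{1-x}.
\]
From $\theta\ge1$ and the identity $\tau(pq)=\tau(p)+\tau(q)-\theta\tau(p)\tau(q)$ we get
\begin{equation}\label{eq:tau}
x\le1-\tau(x),\qquad\theta B(x)=\frac{x}{\tau(x)},\qquad1-\tau(pq)\ge(1-\tau(p))(1-\tau(q)).
\end{equation}
Also $\tau(\lambda^2)=\min\{1/2,1-\lambda^2\}$, so
\begin{equation}\label{eq:beta}
B(\lambda^2)\le\theta B(\lambda^2)\le A(\lambda^2)=\beta^2.
\end{equation}

For a set $S\subseteq[n]$ containing $o$, list its elements from $o$ onwards as $o=s_0<s_1<\dots<s_m$. Put
\[
x_k=\lambda^{2(s_k-s_{k-1})},\qquad G^+(S)=1+\sum_{k=1}^mB(x_k)\prod_{l=1}^{k-1}A(x_l).
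\]
Define $G^-(S)$ in the same way from the successive gaps of $S$ to the left of $o$, read outwards from $o$. Set $E(S)=G^-(S)G^+(S)$ and $E(\emptyset)=0$. The Lyapunov function is
\[
V(b)=\max_SV_S(b),\qquad V_S(b)=E(S)+\|b-\Pi_Sb\|^2=E(S)+\|b\|^2-W_S(b),
\]
where $S$ ranges over the empty set and the sets containing $o$. A set attaining the maximum is called \emph{active} at $b$. The construction is symmetric under reversal of the order of the bins, so every statement about the right of $o$ has a mirror image on the left.

Given $b$ and $S\ni o$, we use the notation
\[
H_k=G^-(S)\prod_{l=1}^kA(x_l),\qquad O_k=\sum_{l=k+1}^mB(x_l)H_{l-1},
\]
\[
\xi_l=\frac{b[s_l]-\sqrt{x_l}\,b[s_{l-1}]}{\sqrt{1-x_l}},\qquad\omega_k=O_k-\sum_{l=k+1}^m\xi_l^2,
\]
for $0\le k\le m$ and $1\le l\le m$. Thus $E(S)=H_0+O_0$, $\omega_m=0$, and
\begin{equation}\label{eq:xi}
\xi_k^2=B(x_k)H_{k-1}+\omega_k-\omega_{k-1}\qquad(1\le k\le m).
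\end{equation}

\begin{lemma}\label{lem:amplitude}
If $S\ni o$ is active at $b$, then for $0\le k\le m$,
\[
0\le\omega_k\le O_k\qquad\text{and}\qquad b[s_k]^2\le H_k+\theta\omega_k .
\]
\end{lemma}

\begin{proof}
Let $S_k=\{s\in S:s\le s_k\}$. By \eqref{eq:W}, $\omega_k=V_S(b)-V_{S_k}(b)$, which is nonnegative because $S$ is active. The bound $\omega_k\le O_k$ holds by definition.

We prove the last inequality by induction on $k$. We have
\[
0\le V_S(b)-V_\emptyset(b)=\omega_0+H_0-W_{S_0}(b).
\]
As $b[o]^2\le W_{S_0}(b)$ and $\theta\ge1$, this settles $k=0$. For $k\ge1$ write $x=x_k$ and $\tau=\tau(x)$, so that $b[s_k]=\sqrt x\,b[s_{k-1}]+\sqrt{1-x}\,\xi_k$. The Cauchy--Schwarz inequality, the induction hypothesis and \eqref{eq:xi} give
\begin{align*}
b[s_k]^2&\le\frac{x}{1-\tau}\,b[s_{k-1}]^2+\frac{1-x}{\tau}\,\xi_k^2\\
&\le\Bigl(\frac{x}{1-\tau}+\frac x\tau\Bigr)H_{k-1}+\theta\omega_k+\theta\Bigl(\frac{x}{1-\tau}-1\Bigr)\omega_{k-1}.
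\end{align*}
The first term equals $A(x)H_{k-1}=H_k$. The last is nonpositive by \eqref{eq:tau}.
\end{proof}

\begin{lemma}\label{lem:insert}
If $S\ni o$ is active at $b$, $i\notin S$ and $b[i]=0$, then $S\cup\{i\}$ is also active at $b$.
\end{lemma}

\begin{proof}
By symmetry we may assume $i>o$. Put $\Delta W=W_{S\cup\{i\}}(b)-W_S(b)$ and $\Delta E=E(S\cup\{i\})-E(S)$. We must show that $\Delta W\le\Delta E$.

If $i>s_m$, let $p=\lambda^{2(i-s_m)}$. By \eqref{eq:W}, Lemma \ref{lem:amplitude} and $\omega_m=0$,
\[
\Delta W=B(p)\,b[s_m]^2\le B(p)H_m=\Delta E.
\]

Otherwise $s_{k-1}<i<s_k$ for some $k$. Let $p=\lambda^{2(i-s_{k-1})}$ and $q=\lambda^{2(s_k-i)}$, so that $x_k=pq$. Inserting $i$ replaces the $k$th summand of $G^+(S)$ by two summands and rescales the later ones. Hence
\begin{equation}\label{eq:dE}
\Delta E=\bigl(B(p)+A(p)B(q)-B(pq)\bigr)H_{k-1}+\Bigl(\frac{A(p)A(q)}{A(pq)}-1\Bigr)O_k.
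\end{equation}
Set
\[
\eta=\frac{q(1-p)}{1-pq},\qquad\psi=\frac{\tau(p)}{1-\tau(p)},\qquad a=\sqrt{B(p)}\;b[s_{k-1}].
\]
Direct calculation gives
\begin{equation}\label{eq:eta}
1-\eta=\frac{1-q}{1-pq}=\frac{\tau(q)}{\tau(pq)},\qquad B(pq)=\eta B(p),\qquad\frac{\eta}{1-\eta}=(1-p)B(q).
\end{equation}
In particular $b[s_k]/\sqrt{1-pq}=\sqrt\eta\,a+\xi_k$. Using \eqref{eq:W} with $b[i]=0$, and then Cauchy--Schwarz, we find
\[
\Delta W=a^2+\frac{(\sqrt\eta\,a+\xi_k)^2}{1-\eta}-\xi_k^2=\frac{(a+\sqrt\eta\,\xi_k)^2}{1-\eta}\le\frac{1+\eta\psi}{1-\eta}\Bigl(a^2+\frac{\xi_k^2}{\psi}\Bigr).
\]
By \eqref{eq:tau}, $\theta B(p)=p/\tau(p)\le1/\psi$. Lemma \ref{lem:amplitude} and \eqref{eq:xi} then yield
\[
a^2\le B(p)H_{k-1}+\frac{\omega_{k-1}}{\psi},\qquad\xi_k^2\le\eta B(p)H_{k-1}+O_k-\omega_{k-1}.
\]
The terms in $\omega_{k-1}$ cancel on substitution, leaving
\begin{equation}\label{eq:dW}
\Delta W\le\frac{(1+\eta\psi)(1+\eta/\psi)}{1-\eta}\,B(p)H_{k-1}+\frac{\eta+1/\psi}{1-\eta}\,O_k.
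\end{equation}

It remains to compare the coefficients in \eqref{eq:dW} and \eqref{eq:dE}. We have
\[
(1+\eta\psi)(1+\eta/\psi)=(1-\eta)^2+\eta\,(2+\psi+1/\psi)=(1-\eta)^2+\frac{\eta}{\tau(p)(1-\tau(p))}.
\]
By \eqref{eq:eta}, the coefficient of $H_{k-1}$ in \eqref{eq:dW} is therefore
\[
(1-\eta)B(p)+\frac{(1-p)B(q)B(p)}{\tau(p)(1-\tau(p))}=B(p)-B(pq)+A(p)B(q),
\]
which is exactly its coefficient in \eqref{eq:dE}. For the coefficient of $O_k$, \eqref{eq:eta} and the last inequality in \eqref{eq:tau} give
\begin{align*}
1+\frac{\eta+1/\psi}{1-\eta}=\frac{1}{\tau(p)(1-\eta)}&=\frac{\tau(pq)}{\tau(p)\tau(q)}\\
&\le\frac{\tau(pq)}{\tau(p)\tau(q)}\cdot\frac{1-\tau(pq)}{(1-\tau(p))(1-\tau(q))}=\frac{A(p)A(q)}{A(pq)}.
\end{align*}
Since $O_k\ge0$, we conclude that $\Delta W\le\Delta E$.
\end{proof}

\begin{lemma}\label{lem:lyapunov}
Suppose that $i=o$ and $|d|\le1$, or that $i\ne o$ and $d=0$. Then $V(P_{i,d}\,b)\le V(b)$ for every $b$.
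\end{lemma}

\begin{proof}
Let $b'=P_{i,d}\,b$, so that $b'-b$ is a multiple of $v_i$. If some set $S$ active at $b'$ contains $i$, then
\[
V(b')=V_S(b')=V_S(b)\le V(b).
\]
Now take any $S$ active at $b'$ with $i\notin S$. If $o\in S$, then $i\ne o$ and $b'[i]=0$, so Lemma \ref{lem:insert} provides an active set containing $i$. If $S=\emptyset$ and $i=o$, then $V_{\{o\}}(b')-V_\emptyset(b')=1-d^2\ge0$, so $\{o\}$ is active. Finally, if $S=\emptyset$ and $i\neq o$, then $V(b')=\|Q_ib\|^2\le\|b\|^2\le V(b)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:reduction} and \eqref{eq:invert}, it suffices to show that $\|b\|_\infty\le U_n$ for each point $b$ of the form \eqref{eq:super} with all $|d_k|\le1$. Write $b=\sum_{o=1}^nb_o$, where $b_o$ is obtained by replacing $d_k$ with $0$ whenever $j_k\ne o$.

Fix $o$ and the corresponding function $V$. The empty set is not active at $0$, because $E(\{o\})=1$. Repeated use of Lemma \ref{lem:insert} then shows that $[n]$ is active at $0$. By Lemma \ref{lem:lyapunov},
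\[
V(b_o)\le V(0)=E([n])=V_{[n]}(b_o),
\]
so $[n]$ is active at $b_o$ as well. By \eqref{eq:beta},
\[
G^-([n])\le\sum_{k=0}^{o-1}\beta^{2k},\qquad G^+([n])\le\sum_{k=0}^{n-o}\beta^{2k}.
\]
Consequently $\|b_o\|^2=V_\emptyset(b_o)\le E([n])\le n^2\max\{1,\beta\}^{2(n-1)}$. Summing the norms over $o$ gives
\[
\|b\|_\infty\le n^2\max\{1,\beta\}^{n-1}.
\]
This is the claim for $\lambda\ge1/2$, and it gives the bound $n^2$ for $\lambda<1/2$.

Now let $\lambda<1/2$, so that $\beta=2\lambda<1$. For $S=[n]$, \eqref{eq:beta} gives
\[
H_k\le\frac{\beta^{2k}}{1-\beta^2},\qquad\theta O_k\le\frac{\beta^2}{1-\beta^2}\,H_k.
\]
Lemma \ref{lem:amplitude} and its mirror image yield $|b_o[j]|\le\beta^{|j-o|}/(1-\beta^2)$ for every $j$. Summing over $o$,
\[
|b[j]|\le\frac{1+\beta}{1-\beta}\cdot\frac1{1-\beta^2}=\frac1{(1-2\lambda)^2}.
\]
This completes the proof. \qed

\subsection{Sharpness of the threshold}

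A lower bound should come from actual data, so the data need some freedom. We assume that there is a margin $0<\varepsilon<\min\{\alpha^*,1-\alpha^*\}$, independent of $n$, with the following property at every time.
\begin{itemize}
\item[(N)] The next base width can lie in any bin. The conformalized interval is nonempty at levels at most $\alpha^*+\varepsilon$, and is not the whole line at levels at least $\alpha^*-\varepsilon$.
\end{itemize}
Thus $y_t$ can be chosen to be covered in the first range of levels and missed in the second. For the conformalized quantile regression used in WACI, the second part of (N) holds, for example, with a fixed calibration set of at least $1/(\alpha^*-\varepsilon)$ nonnegative scores.

Let $D_n$ be the supremum of $|\bm c_T[i]|$ over all runs, horizons and bins. It is the best constant in a coverage bound of the form $D_n/T_i$. Let $N_n$ be the largest $N$ such that, on some data sequence, the first $N$ observations falling in bin $n$ are all missed. By Theorem \ref{thm:upper},
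\begin{equation}\label{eq:sandwich}
(1-\alpha^*)N_n\le D_n\le\frac{1+\lambda}{1-\lambda}\cdot\frac{\kappa U_n}{\gamma}.
\end{equation}

\begin{theorem}\label{thm:lower}
Assume (N) and let $\gamma>0$.
\begin{enumerate}
\item[(a)] For every $\lambda\in(0,1)$ and $n\ge2$,
\[
(1-\alpha^*)N_n\ge\frac{\varepsilon}{2\gamma}\sum_{k=1}^{n-1}(2\lambda)^k.
\]
\item[(b)] For $\lambda>1/\sqrt2$,
\[
\liminf_{n\to\infty}N_n^{1/n}\ge\frac{\beta}{90(1+\log\beta)}.
\]
\end{enumerate}
\end{theorem}

The sets $\mathcal R_m$ are symmetric about $0$, and they are compact by the proof of Theorem \ref{thm:upper}. Put $M_m=\max\{b[m]:b\in\mathcal R_m\}$. This number does not depend on $n\ge m$, and $M_1=1$. Every $b\in\mathcal R_m$ lies in the span of $v_1,\dots,v_m$, so $b[m+1]=\lambda b[m]$ when $m<n$.

\begin{lemma}\label{lem:transfer}
Under (N), $(1-\alpha^*)N_n\ge\varepsilon\lambda M_{n-1}/\gamma$ for $n\ge2$.
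\end{lemma}

\begin{proof}
Choose a point \eqref{eq:super} with all $j_k\le n-1$, all $|d_k|\le1$, and last coordinate greater than $\lambda M_{n-1}-1$. Then $\sum_k|g_k[n]|>\lambda M_{n-1}-1$.

Generate data in phases $k=1,\dots,\ell$. If $g_k[n]\ge0$, present covered observations in bin $j_k$ as long as its level is at most $\alpha^*+\varepsilon$. If $g_k[n]<0$, present missed observations in bin $j_k$ as long as its level is at least $\alpha^*-\varepsilon$. Each phase is finite, and it may be empty.

Phase $k$ adds a multiple of $v_{j_k}$ to $\bm\alpha_t-\alpha^*\bm1$. It therefore acts as $P_{j_k,d_k'}$, where $d_k'$ is coordinate $j_k$ of this vector at the end of the phase. The stopping rule ensures that $d_k'g_k[n]\ge\varepsilon|g_k[n]|$. By \eqref{eq:super}, after the last phase the level of bin $n$ exceeds $\alpha^*-\varepsilon+\varepsilon\lambda M_{n-1}$, although that bin has not been visited.

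Now present missed observations in bin $n$ until its level falls below $\alpha^*-\varepsilon$. Each one lowers the level by $\gamma(1-\alpha^*)$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:double}
Let $1\le m<n$ and $u=v_{m+1}-\lambda v_m$. Then
\[
\frac{1+\lambda M_m}{1-\lambda^2}\,u\in\mathcal R_{m+1}\qquad\text{and}\qquad M_{m+1}\ge1+2\lambda M_m.
\]
\end{lemma}

\begin{proof}
We use two closure properties of $\mathcal R_{m+1}$. First, it is closed and preserved by $Q_1,\dots,Q_{m+1}$. By Halperin's theorem it is preserved by $I-\Pi_S$ for every $S\subseteq[m+1]$. Second, if $w\in\mathcal R_{m+1}$ vanishes on $[m]$, then $w+\mathcal R_m\subseteq\mathcal R_{m+1}$. Indeed, $P_{j,d}(w+b)=w+P_{j,d}\,b$ for $j\le m$.

The vector $u=(I-\Pi_{[m]})v_{m+1}$ vanishes on $[m]$ and has $u[m+1]=1-\lambda^2$. Take $b\in\mathcal R_m$ with $b[m]=M_m$. If $au\in\mathcal R_{m+1}$, then $au-b\in\mathcal R_{m+1}$, and so $\mathcal R_{m+1}$ contains
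\[
(I-\Pi_{[m]})P_{m+1,1}(au-b)=(\lambda^2a+1+\lambda M_m)\,u.
\]
Iterating from $a=0$ and passing to the limit proves the first claim. Adding $b$ to the limit gives a point of $\mathcal R_{m+1}$ whose coordinate $m+1$ equals $1+2\lambda M_m$.
\end{proof}

This explains the factor $2\lambda$. The level of bin $m+1$ is raised as far as its own observations allow while bin $m$ is kept returning to its minimum. Bin $m$ is then moved to its maximum, and a fraction $\lambda$ of the whole swing $2M_m$ is passed on.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemma \ref{lem:double} gives $M_{n-1}\ge\sum_{k=0}^{n-2}(2\lambda)^k$, and (a) follows from Lemma \ref{lem:transfer}. Part (b) follows in the same way from Lemma \ref{lem:sweep} in Appendix \ref{app}.
\end{proof}

\subsubsection{Consequences for the choice of weights}

\begin{corollary}\label{cor}
Fix $\alpha^*$, $\gamma$ and $\lambda$. The following statements are equivalent.
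\begin{enumerate}
\item[(i)] $\lambda<1/2$.
\item[(ii)] The hypothesis of Theorem \ref{thm:source} holds with a single $\nu$ for all $n$ and all runs.
\item[(iii)] $\sup_nD_n<\infty$.
\item[(iv)] There is a function $f$ with $f(N)\to0$ as $N\to\infty$ such that $|\Cov_T(i)-(1-\alpha^*)|\le f(T_i)$ for all $n$, all runs, all $T$ and all visited bins.
\end{enumerate}
Moreover, $\lim_nD_n^{1/n}=2\lambda$ for $1/2\le\lambda\le1/\sqrt2$. For $\lambda>1/\sqrt2$, every limit point of $D_n^{1/n}$ lies between $\max\{2\lambda,\ \beta/(90(1+\log\beta))\}$ and $\beta$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:upper} shows that (i) implies (ii), and \eqref{eq:invert} shows that (ii) implies (iii). Given (iii), take $f(N)=\sup_nD_n/N$ to obtain (iv). If $\lambda\ge1/2$, apply Theorem \ref{thm:lower}(a) to the example following (N). For every $N$ it provides a grid and a run on which some bin has $N$ observations and coverage zero, so (iv) fails. The statements on $D_n^{1/n}$ follow from \eqref{eq:sandwich} and Theorem \ref{thm:lower}.
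\end{proof}

\citet{sebastian2024} advise a very fine grid, with a slower decay per bin as the grid step $\delta$ shrinks. If the weights are to halve over a fixed distance $h$ on the width axis, then $\lambda=2^{-\delta/h}$. A guarantee independent of the number of bins then holds exactly when $\delta>h$. The weights $1,\frac12,\frac14,\dots$ that they draw to illustrate the geometric scheme lie precisely at the threshold.

\section{A numerical illustration}\label{sec:numbers}

Take $\alpha^*=0.2$ and $\gamma=0.02$, values used in the electricity price study of \citet{sebastian2024}, together with $n=100$ and $\varepsilon=0.1$. Table \ref{tab} evaluates Theorem \ref{thm:lower}(a) and \eqref{eq:sandwich}. No simulation is involved. The upper bounds in the first two rows remain valid for every $n$.

\begin{table}[h]
\centering
\begin{tabular}{c|cc}
$\lambda$&Lower bound on $D_{100}$&Upper bound on $D_{100}$\\\hline
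$0.25$&$2.4$&$274$\\
$0.40$&$9.9$&$2392$\\
$0.50$&$247$&$1.3\times10^{6}$\\
$0.60$&$1.0\times10^{9}$&$1.2\times10^{14}$
\end{tabular}
\caption{Bounds on the worst-case difference between the observed and the target number of misses in a bin.}\label{tab}
\end{table}

The large values require long sequences. By \eqref{eq:boundary}, one update increases $\|\bm\alpha_t-\alpha^*\bm1\|^2$ by at most $2\gamma+\gamma^2$, so $\|\bm c_T\|_\infty=O(\sqrt T)$ uniformly in $n$. The table shows what can be guaranteed for all horizons and does not describe typical data.

\section{Conclusions and future work}\label{sec:conclusions}

WACI with geometric weights attains the target coverage in each width bin at rate $1/T_i$, on arbitrary data and with no assumption on its levels. The cost of sharing updates between bins is a constant factor when $\lambda<1/2$. In the worst case it is polynomial in the number of bins when $\lambda=1/2$, and exponential when $\lambda>1/2$.

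Two quantitative gaps remain. At $\lambda=1/2$ we place $D_n$ only between orders $n$ and $n^2$, and there is a matching gap between $(1-2\lambda)^{-1}$ and $(1-2\lambda)^{-2}$ just below the threshold. For $\lambda>1/\sqrt2$ we know the exponential base only up to a factor $O(1+\log\beta)$. Like Theorem \ref{thm:source}, our results concern geometric weights and condition on the width before conformalization. The proof relies on the Markov structure in \eqref{eq:W}, so the Gaussian weights also proposed for WACI would need a different argument.

\appendix
\section{Growth of the levels for slowly decaying weights}\label{app}

The vector $u$ of Lemma \ref{lem:double} has norm $\beta\,u[m+1]$ when $\lambda>1/\sqrt2$. We show that further projections turn this norm into a large level, losing only a logarithmic factor.

\begin{lemma}\label{lem:sweep}
Let $\lambda>1/\sqrt2$, write $\lambda^2=e^{-\varphi}$, and put $L=\lceil1/\varphi\rceil$. For every $m\ge L$,
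\[
M_{m+1}\ge\frac{\beta}{90(1+\log\beta)}\,M_m.
\]
\end{lemma}

\begin{proof}
For $1\le s\le L$ let $z_s=Q_{m+1}v_{m+1-s}/\sqrt{1-\lambda^{2s}}$. These are linearly independent unit vectors orthogonal to $v_{m+1}$. For $s\le s'$,
\[
\langle z_s,z_{s'}\rangle=\frac{\lambda^{s'-s}-\lambda^{s'+s}}{\sqrt{(1-\lambda^{2s})(1-\lambda^{2s'})}}=\sqrt{\frac{e^{\varphi s}-1}{e^{\varphi s'}-1}}=\rho_s\cdots\rho_{s'-1},
\]
where $\rho_s=\langle z_s,z_{s+1}\rangle$ for $1\le s<L$. Set $\rho_0=\rho_L=0$.

On vectors orthogonal to $v_{m+1}$, the map $Z_sx=x-\langle x,z_s\rangle z_s$ agrees with $I-\Pi_{\{m+1-s,\,m+1\}}$. It therefore preserves $\mathcal R_{m+1}\cap v_{m+1}^\perp$. Applying $-Q_{m+1}$ to the point in Lemma \ref{lem:double} shows that $Kz_1\in\mathcal R_{m+1}$, where
\[
K=\frac{\lambda(1+\lambda M_m)}{\sqrt{1-\lambda^2}}\ge\frac{\beta M_m}{2}.
\]
Hence $Kx^{(k)}\in\mathcal R_{m+1}$ for all $k\ge0$, where $x^{(k)}=(Z_1\cdots Z_L)^kz_1$.

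\emph{A generating function.} Write $x^{(k)}=\sum_sf^{(k)}_sz_s$, and put
\[
R^{(k)}_s=\sum_{j\le s}f^{(k)}_j\langle z_j,z_s\rangle,\qquad Y^{(k)}_s=\sum_{j\ge s}f^{(k)}_j\langle z_j,z_s\rangle,
\]
with $R^{(k)}_0=Y^{(k)}_{L+1}=0$. Then $R^{(k)}_L=\langle x^{(k)},z_L\rangle$, and for each $k$ we have $f_s=R_s-\rho_{s-1}R_{s-1}=Y_s-\rho_sY_{s+1}$.

In passing from $x^{(k)}$ to $x^{(k+1)}$, the maps act in the order $Z_L,\dots,Z_1$. The map $Z_s$ changes only the coefficient of $z_s$ and leaves a vector orthogonal to $z_s$. This says that $Y^{(k+1)}_s=-\rho_{s-1}R^{(k)}_{s-1}$. Equating the two expressions for $f^{(k+1)}_s$ gives
\[
R^{(k+1)}_s-\rho_{s-1}R^{(k+1)}_{s-1}=\rho_s^2R^{(k)}_s-\rho_{s-1}R^{(k)}_{s-1}.
\]
Since $x^{(0)}=z_1$, the formal series $F_s(\zeta)=\sum_{k\ge0}R^{(k)}_s\zeta^k$ satisfy
\[
(1-\rho_1^2\zeta)F_1=1,\qquad(1-\rho_s^2\zeta)F_s=\rho_{s-1}(1-\zeta)F_{s-1}\quad(2\le s\le L).
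\]
As $\rho_L=0$, we obtain
\begin{equation}\label{eq:gf}
F_L(\zeta)=\prod_{s=1}^{L-1}\frac{\rho_s(1-\zeta)}{1-\rho_s^2\zeta}.
\end{equation}
Because $|R^{(k)}_L|\le1$, this identity holds for all $|\zeta|<1$.

\emph{A large coefficient.} Let $h_s=-\log\rho_s$ for $1\le s<L$. For these $s$ we have $s<1/\varphi$, so
\[
h_s=\frac12\int_s^{s+1}\Bigl(\varphi+\frac{\varphi}{e^{\varphi x}-1}\Bigr)dx\le\frac12\Bigl(\varphi+\frac1s\Bigr)\le\frac1s.
\]
Take $\chi=1/(1+\log L)$ and $\zeta=-(1-\chi)/(1+\chi)$. The reciprocal of the $s$th factor in \eqref{eq:gf} is
\[
\cosh h_s+\chi\sinh h_s\le(1+\chi h_s)\cosh h_s\le\exp\bigl(h_s^2/2+\chi h_s\bigr).
\]
Thus $F_L(\zeta)\ge\exp(-\pi^2/12-1)>e^{-2}$. Since $1-|\zeta|\ge\chi$, some $k$ satisfies $|R^{(k)}_L|\ge\chi e^{-2}$.

\emph{Conclusion.} For this $k$, the point $x=Kx^{(k)}$ of $\mathcal R_{m+1}$ has
\[
x[m+1]=0,\qquad x[m+1-L]=K\sqrt{1-\lambda^{2L}}\;R^{(k)}_L.
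\]
Coordinate $m+1$ of $Q_{m+1-L}\,x$ equals $-\lambda^Lx[m+1-L]$. We have $1/(2e)\le\lambda^{2L}\le1/e$, so $\lambda^L\sqrt{1-\lambda^{2L}}\ge1/3$. By the symmetry of $\mathcal R_{m+1}$,
\[
M_{m+1}\ge\frac{K\chi}{3e^2}\ge\frac{\beta M_m}{45(1+\log L)}.
\]
Finally, $\varphi\ge1-\lambda^2$ and $\beta^2\ge2$ give $L\le1+\beta^2\le\frac32\beta^2$. Hence $1+\log L\le2(1+\log\beta)$, which completes the proof.
\end{proof}

\end{document}
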